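# ZEROTH-ORDER METHODS UNDER HEAVY-TAILED NOISE: FEW ITERATIONS, OPTIMAL ORACLE COMPLEXITY AND MAXIMAL ADVERSARIAL NOISE AT ONCE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Gradient-free methods are compared by three criteria: sequential iterations, oracle calls and the admissible level of adversarial noise. We ask what the largest possible noise level costs in the other two. Consider a non-smooth stochastic convex problem in dimension $d$ whose random Lipschitz constant has a finite moment of order $\alpha\in(1,2]$. We give a single two-point method that, up to logarithmic factors, tolerates noise $\max\{\varepsilon^2/\sqrt d,\ \varepsilon/d\}$, makes $d\varepsilon^{-\alpha/(\alpha-1)}$ calls, and stops after $\min\{\varepsilon^{-2},\ d^{1/3}\varepsilon^{-2/3},\ d^{2/3}+\varepsilon^{-1},\ d\}$ iterations. The first two bounds are optimal, each on its own. The third never exceeds the bound $d^{1/4}/\varepsilon$ of accelerated smoothing, and it stops growing at high accuracy. We also treat one-point feedback and strongly convex problems.

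## 1 INTRODUCTION

We study the non-smooth stochastic convex problem

$$\min_{x\in Q}\ \big\{f(x)\triangleq\mathbb E_\xi[f(x,\xi)]\big\},\qquad Q=\{x\in\mathbb R^d:\|x\|\le R\}.\tag{1}$$

Only values of $f(\cdot,\xi)$ are available, and an adversary may shift each of them by up to $\Delta$. The Lipschitz constant of $f(\cdot,\xi)$ has $\alpha$-th moment at most $M^\alpha$. For a target accuracy $\varepsilon$ we write

$$q=\frac{\alpha}{\alpha-1},\qquad \Lambda=\frac{MR}{\varepsilon},\qquad \Delta_*=\max\Big\{\frac{\varepsilon}{\sqrt d\,\Lambda},\ \frac\varepsilon d\Big\}.$$

### 1.1 MOTIVATION

Bashirov, Gasnikov and Lobanov [2] assess methods for (1) by iteration complexity, oracle complexity and maximal admissible noise level. Their accelerated method, like those of [13, 14, 8], smooths $f$ isotropically. It takes $d^{1/4}\Lambda$ iterations and tolerates noise $\varepsilon/(\sqrt d\Lambda)$.

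This noise level is the best possible only when $\Lambda\lesssim\sqrt d$. In general the limit for a polynomial number of calls is $\Delta_*$, up to logarithms [21, 20]. The branch $\varepsilon/d$ has been reached by other and more expensive methods. Simulated annealing uses $d^{4.5}$ calls on a deterministic objective [3]. Obozov, Dvinskikh and Gasnikov [19] use $d^3\Lambda^2$ one-point calls of finite variance. Without an adversary, $d\Lambda^2$ two-point calls suffice when $\alpha=2$ [10].

This suggests that the three criteria compete. Must a method that withstands the maximal noise give up the optimal number of calls, or the benefit of batching?

### 1.2 CONTRIBUTION

We show that it need give up neither. Put

$$K_*=\min\{\Lambda^2,\ d^{1/3}\Lambda^{2/3},\ d^{2/3}+\Lambda,\ d\}.$$

| Method | Oracle | $\alpha$ | Iterations | Oracle calls | Noise level |
|---|---|---|---|---|---|
| [2] | OPF | $(1,2]$ | $d^{1/4}\Lambda$ | $(d\Lambda^2)^q$ | $\varepsilon/(\sqrt d\Lambda)$ |
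| [19, Thm. 5(b)] | OPF | $2$ | – | $d^3\Lambda^2$ | $\varepsilon/d$ |
| **Theorem 3.1** | OPF | $(1,2]$ | $K_*$ | $\min\{d^3,d^2\Lambda^2\}\Lambda^q$ | $\Delta_*$ |
| [14] | TPF | $(1,2]$ | $d^{1/4}\Lambda$ | $(\sqrt d\Lambda)^q$ | $\varepsilon/(\sqrt d\Lambda)$ |
| **Theorem 3.1** | TPF | $(1,2]$ | $K_*$ | $d\Lambda^q$ | $\Delta_*$ |
| [7] | gradients | $2$ | $d^{1/3}\Lambda^{2/3}$ | $\Lambda^2+d^{1/3}\Lambda^{2/3}$ | – |

Table 1: Bounds up to logarithms. OPF and TPF stand for one-point and two-point feedback. The OPF rows take function values of order $MR$. The model of [19] is more general: it needs no Lipschitz realisations and allows any convex body.

To our knowledge, optimal oracle complexity at noise level $\varepsilon/d$ is new even for $\alpha=2$ with no limit on iterations. For $\Lambda\gg\sqrt d$ our iteration count is also below that of [7], which uses unbiased stochastic gradients.

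Several tools are borrowed.

- Learning the smoothing covariance from function values comes from online Newton methods for bandits [15, 12, 1].
- Acceleration by proximal steps in a small ball, computed from one reweighted Gaussian batch, comes from [17, 4, 6, 7]. Momentum damping is from [5].
- Clipping of scalar observations is used in [11, 19].

The new step makes covariance learning compatible with acceleration at the optimal batch size (Lemmas A.1(iii) and A.2).

### 1.3 PAPER ORGANISATION

Section 2 gives the assumptions and the estimators. Section 3 states the convergence theorems and the lower bounds. The pseudocode and the proofs are in the appendices.

## 2 PRELIMINARIES

**Notation.** The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. The vectors $U,U',U'',Z$ are independent standard Gaussians in $\mathbb R^d$. For a scalar or vector $w$, let $\operatorname{clip}(w,\lambda)=w\min\{1,\lambda/\|w\|\}$. The letter $C$ denotes absolute constants. The notation $\tilde{\mathcal O}$ hides constants and powers of logarithms, both of which may depend on $\alpha$.

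### 2.1 Assumptions on objective function

**Assumption 2.1 (Convexity and heavy tails).** The mean $f$ is convex on $Q$. Each $f(\cdot,\xi)$ is $M(\xi)$-Lipschitz on $Q$, and $\mathbb E M(\xi)^\alpha\le M^\alpha$.

**Assumption 2.2 (For OPF only).** $\mathbb E|f(x,\xi)|^\alpha\le G^\alpha$ for $x\in Q$. For TPF we set $G=0$ in all formulas.

**Definition 2.3 (Oracle).** A call at $x\in Q$ returns $f_\delta(x,\xi)=f(x,\xi)+\delta(x,\xi)$, where $\delta$ is an arbitrary measurable function with $|\delta|\le\Delta$. Under OPF each call uses a fresh $\xi$. Under TPF each pair of calls shares a fresh $\xi$. An *iteration* is a set of calls chosen before any of their answers is seen.

The next lemma removes the constraint. Let $\Pi$ be the projection onto $Q$.

**Lemma 2.4 (Extension).** *Let $\chi(t)=4(t-1)-2\ln t$ for $t\ge1$, and $\chi(t)=0$ for $t\le1$. Then*

$$\bar f(x,\xi)=f(\Pi x,\xi)+MR\,\chi(\|x\|/R)$$

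*satisfies Assumption 2.1 on $\mathbb R^d$ with constant $5M$. Its mean equals $f$ on $Q$ and is at least $f\circ\Pi$ everywhere.*

A value of $\bar f$ costs one call in $Q$ and has the same noise level. We may therefore assume that $f$ is defined on $\mathbb R^d$ and has a global minimiser $x^*\in Q$, with value $f^*$.

### 2.2 Non-smooth optimisation

For an invertible matrix $S$ let $F_S(x)=\mathbb E f(x+SU)$. At a centre $x$ put

$$g(v)=S^\top\nabla F_S(x+Sv),\qquad H=S^\top\nabla^2F_S(x)\,S.$$

**Lemma 2.5 (Properties of smoothing).** *Let $f$ be convex and $M$-Lipschitz on $\mathbb R^d$.*

1. *$F_S$ is convex, and $f\le F_S\le f+M\|S\|\sqrt d$.*
2. *$H\succeq0$, $\ \|HS^{-1}\|\le M$, and $\operatorname{tr}H\le M\|S\|\sqrt d$.*
3. *For all $p\in\mathbb R^d$ and $t\ge1$,*

$$f(x+Sp)\ge F_S(x)+\langle g(0),p\rangle-2\operatorname{tr}H+\frac{\|Hp\|}{t}-CM\|S\|(\|p\|+\sqrt d)e^{-t^2/4}.$$

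A related inequality, with a quadratic term in place of $\|Hp\|$ and the same trace correction, appears in [1].

**Definition 2.6 (Approximation schemes).** A sample at $(x,S)$ draws $(\xi,U,U',U'')$ and sets

$$V=f(x+SU,\xi)\ \ \text{(OPF)},\qquad V=f(x+SU,\xi)-f(x+SU',\xi)\ \ \text{(TPF)}.$$

Let $V_\delta$ be the same expression with $f_\delta$, and let $Y=\operatorname{clip}(V_\delta,\lambda)$. A *batch* of $B$ independent samples returns

$$\hat g(v)=\frac1B\sum_{i=1}^BY_i\,w_v(U_i),\qquad \hat H=\frac1B\sum_{i=1}^BY_i\big(U_iU_i^\top-U_i''U_i''^\top\big),$$

where $w_v(u)=(u-v)\exp\big(\min\{\langle v,u\rangle,1\}-\|v\|^2/2\big)$.

One batch thus estimates the gradient at all small displacements $v$ at once.

## 3 MAIN RESULTS

Adversarial noise biases $\hat g$ by $\mathcal O(\Delta)$. If $x^*$ lies at distance $D$ in the coordinates given by $S$, this costs $\mathcal O(D\Delta)$ in accuracy. To tolerate noise $\varepsilon/d$ we therefore keep $D\approx d$.

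With so much smoothing, the error $\operatorname{tr}H$ in Lemma 2.5 can exceed $\varepsilon$. When it does, the term $\|Hp\|$ localises $x^*$ and lets us shrink the smoothing:

$$S^+=(1-\kappa)\,S\,(I-\gamma\hat H).$$

An accelerated method accepts a changing objective provided that it decreases, as in [9]. Our batches are too small to make $\hat H$ positive semidefinite, so $F_{S^+}$ can exceed $F_S$. However, the centred error of $\hat H$, applied to a Gaussian vector, is essentially dominated in convex order by a small independent Gaussian. The factor $1-\kappa$ compensates for it. Hence $\mathbb EF_{S^+}\le F_S$ up to a negligible term, while the product of all the factors $1-\kappa$ stays close to one.

### 3.1 Convex case

**Theorem 3.1.** *Let Assumption 2.1 hold, together with Assumption 2.2 for OPF. Let $\Lambda\ge2$ and $\beta\in(0,1)$. There is a constant $C_\alpha$ such that, if*

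$$\Delta\le\Delta_*\Big/\Big(C_\alpha\ln\big(d\Lambda(1+\tfrac{G}{MR})\big)\Big)^{10},$$

*then the method of Appendix B finds $\hat x\in Q$ with $f(\hat x)-f^*\le\varepsilon$ with probability at least $1-\beta$. It uses $\tilde{\mathcal O}(K_*)$ iterations, and its number of oracle calls is*

$$\tilde{\mathcal O}\big(d\Lambda^q\big)\ \ \text{(TPF)},\qquad \tilde{\mathcal O}\Big(\min\{d^3,d^2\Lambda^2\}\big(1+\tfrac G{MR}\big)^2\Lambda^q\Big)\ \ \text{(OPF)}.$$

**Remark 3.2.** We have $K_*\le(\Lambda^2)^{1/4}(d^{1/3}\Lambda^{2/3})^{3/4}=d^{1/4}\Lambda$. So, up to logarithms, no entry of Table 1 is worse than in [2, 14]. The power of $d$ in the oracle complexity also stays bounded as $\alpha\to1$.

### 3.2 Strongly convex case

**Theorem 3.3.** *Suppose in addition that $f$ is $\mu$-strongly convex on $Q$ and $\varepsilon\le M^2/\mu$. With restarts, Theorem 3.1 holds with $R$ replaced by $2\sqrt{\varepsilon/\mu}$ in all bounds. In particular, TPF needs $\tilde{\mathcal O}\big(d(M/\sqrt{\mu\varepsilon})^q\big)$ calls and, up to logarithms, tolerates noise*

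$$\max\Big\{\frac{\sqrt{\mu\varepsilon^3}}{\sqrt dM},\ \frac\varepsilon d\Big\}.$$

### 3.3 Optimality

The noise level cannot be raised by more than logarithmic factors. This is due to Risteski and Li [21], and we quote the version in [20, Theorem III.1]. Let $\Lambda\ge8$, $\beta<1/2$ and $\ell=\ln\frac{2(T+1)}{1-\beta}\le\frac{d-1}{32}$. Then no method with $T$ calls solves all deterministic instances of (1) with probability $1-\beta$ at noise level

$$\frac83\,\frac{\varepsilon\ell}{d-1}+\frac{5\sqrt2}{3}\,\frac{\varepsilon\sqrt\ell}{\sqrt{d-1}\,\Lambda}=\mathcal O(\ell\Delta_*).$$

The number of two-point calls is also optimal up to logarithms. This follows from a standard combination of the constructions in [10] and [18], which we include in Appendix C.

**Proposition 3.4.** *Let $\Lambda\ge15$ and $\Delta=0$. A TPF method that reaches accuracy $\varepsilon$ with probability $2/3$ on every instance of Assumption 2.1 needs at least $\frac d{512}(\Lambda/15)^q$ pairs of calls.*

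## 4 CONCLUSION

With two-point feedback, adversarial noise does not affect the oracle complexity, up to logarithms, until it nears the level at which polynomial complexity becomes impossible. This holds under heavy tails and within $\tilde{\mathcal O}(K_*)$ iterations.

We do not claim that $K_*$ or the one-point oracle complexity is optimal. The logarithmic factors are large, and we do not bound the arithmetic cost of the fixed-point step in Algorithm 1. The saddle point problems of [2] are not covered.

## A TECHNICAL LEMMAS

### A.1 Extension and smoothing

*Proof of Lemma 2.4.* Only convexity needs an argument. Take $M=R=1$. On $Q$, the function $f$ is a supremum of affine functions with slopes $\|p\|\le1$. So it suffices to show that $\langle p,\Pi x\rangle+\chi(\|x\|)$ is convex.

This function is continuous, and it is affine in $Q$. Outside $Q$, the Hessian of $\langle p,x\rangle/\|x\|$ has norm at most $2/\|x\|^2$, while that of $\chi(\|x\|)$ is at least $2I/\|x\|^2$. On leaving $Q$ at a unit vector $n$, the gradient jumps by $(2-\langle p,n\rangle)n$, a positive multiple of $n$. Hence the derivative along every line is nondecreasing. □

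*Proof of Lemma 2.5.* Part 1 follows from Jensen's inequality and Lipschitz continuity.

Put $\varphi(u)=f(x+Su)$. By mollification we may assume that $f$ is smooth with bounded derivatives. Gaussian integration by parts gives $g(0)=\mathbb E\nabla\varphi(U)$ and

$$H=\mathbb E\nabla^2\varphi(U)=\mathbb E[U\nabla f(x+SU)^\top]\,S.$$

Part 2 follows.

For part 3, scale $\varphi$ to be 1-Lipschitz. Consider the nonnegative functions

$$h_1(u)=\operatorname{tr}\nabla^2\varphi(u),\qquad h_2(u)=\varphi(p)-\varphi(u)-\langle\nabla\varphi(u),p-u\rangle.$$

Their means are $\mathbb Eh_1=\operatorname{tr}H$ and $\mathbb Eh_2=\varphi(p)-F_S(x)-\langle g(0),p\rangle+\operatorname{tr}H$. Since $\nabla h_2(u)=\nabla^2\varphi(u)(u-p)$, integration by parts gives

$$\mathbb E[h_2U]=\mathbb E[\nabla^2\varphi(U)U]-Hp=\mathbb E\nabla h_1-Hp=\mathbb E[h_1U]-Hp.$$

For a unit vector $e$ let $\zeta(u)=(\langle u,e\rangle-t)_+$. Then

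$$\langle Hp,e\rangle\le t\,(\mathbb Eh_1+\mathbb Eh_2)+\mathbb E[h_1\zeta(U)]+\mathbb E[h_2\zeta(-U)].$$

We have $\mathbb E[h_1\zeta]=\mathbb E\langle\nabla\varphi,U\zeta-\nabla\zeta\rangle$ and $h_2(u)\le2\|p-u\|$. By Cauchy–Schwarz, the last two terms total at most $C(\|p\|+\sqrt d)e^{-t^2/4}$. Maximise over $e$ and divide by $t$. □

### A.2 Parameters

From now on we scale so that $M=R=1$ and $\varepsilon=1/\Lambda$. Let $L=\lceil C_\alpha\ln(d\Lambda(1+G))\rceil$ and

$$D=L^6\min\{d,\sqrt d\Lambda\},\qquad \rho=\frac{\varepsilon}{L^4D}=\frac{\Delta_*}{L^{10}},\qquad r=\frac1L,\qquad \bar W=LD^2\Lambda,$$

$$\frac1\tau=\big\lceil L^2(D^{2/3}+\min\{\Lambda,d\})\big\rceil,\qquad K=\frac L\tau,\qquad\kappa=\frac\tau{L^7},\qquad\bar\gamma=\frac{\tau\bar W}{L^5D}.$$

Let $\sigma=2L/D$ for TPF and $\sigma=G+2L^4$ for OPF, and set

$$\lambda=\sigma(L^4\Lambda)^{q-1},\qquad s^2=\lambda^{2-\alpha}\sigma^\alpha,\qquad B=\big\lceil L^6\tau d\,(\sigma D)^2(L^4\Lambda)^q\big\rceil.$$

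We have $\sigma D\ge2L$ and $\tau\ge1/(3L^6d)$. Substitution gives

$$\frac{ds^2}B\le\frac{\rho^2}{L^6\tau},\qquad\frac{d\lambda}B\le\frac{\rho}{L^7\tau},\qquad L\lambda^2\le Bs^2,\tag{2}$$

$$\tau\bar W\rho=\frac{\tau D}{L^3},\qquad\bar\gamma\rho=\frac{\tau}{L^8}=\frac\kappa L.\tag{3}$$

A quantity is *negligible*, written $\omega$, if it is at most $e^{-L/2}(d\Lambda(1+G)L)^{c}$ for an exponent $c$ depending only on $\alpha$. We choose $C_\alpha$ last. It is so large that $L$ dominates every absolute constant below, and every negligible quantity that occurs is smaller than $\rho^2\tau$.

### A.3 Properties of the approximation schemes

**Lemma A.1.** *Let $\Delta\le\rho$, $\|x\|\le3L^3$ and $\|S\|\le2/D$. A batch at $(x,S)$ has a good event of probability at least $1-2e^{-L}$ with the following property. Replace $\hat g(\cdot),\hat H$ by $g(\cdot),H$ outside this event, and put $N=\hat H-H$. Then:*

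(i) $\|\mathbb E\hat g(0)-g(0)\|\le C\rho$ *and* $\mathbb E\sup_{\|v\|\le r}\|\hat g(v)-g(v)\|^2\le C\rho^2/\tau$.

(ii) $\|\mathbb EN\|\le C\rho$, $\ \|\mathbb EN^2\|\le C\rho^2/\tau$, *and* $\|N\|\le C\rho/\tau$ *always.*

(iii) *For every $u$ with $\|u\|\le L\sqrt d$ and every convex 1-Lipschitz $\psi:\mathbb R^d\to\mathbb R$,*

$$\mathbb E\psi\big((N-\mathbb EN)u\big)\le\mathbb E\psi\big(\rho\tau^{-1/2}Z\big)+\omega.$$

*The lemma remains true for any $\tau\in[1/(3L^6d),1]$, with $B$ defined accordingly.*

*Proof.* **An envelope that depends only on $\xi$.** Let

$$\Gamma(\xi)=\frac{LM(\xi)+1}{D}\ \ \text{(TPF)},\qquad\Gamma(\xi)=|f(0,\xi)|+L^4M(\xi)+1\ \ \text{(OPF)}.$$

Then $\mathbb E\Gamma^\alpha\le\sigma^\alpha$. Given $\xi$, the value $V$ is a $3M(\xi)/D$-Lipschitz function of the Gaussian vectors. For TPF it has conditional mean zero. For OPF, $|V|\le|f(0,\xi)|+M(\xi)(3L^3+2\|U\|/D)$. In both cases Gaussian concentration gives

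$$\mathbb P(|V|+2\rho>\Gamma\mid\xi)\le e^{-4L}.$$

Put $c(\xi)=\min\{\lambda,\Gamma(\xi)\}$ and $Y^\circ=\operatorname{clip}(V_\delta,c(\xi))$. Then $\mathbb Ec^2\le s^2$. With probability at least $1-e^{-L}$ we have $Y_i=Y_i^\circ$ for all $i$. Let $\hat g^\circ,\hat H^\circ$ be the estimates built from $Y^\circ$.

**Bias.** Let $\pi$ be a function of the Gaussian vectors with $\mathbb E\pi=0$ and $\mathbb E\pi^2\le C$. The Gaussian Poincaré inequality gives

$$\operatorname{Var}\big(V-\operatorname{clip}(V,c)\mid\xi\big)\le9M(\xi)^2D^{-2}\,\mathbb P(|V|>c\mid\xi).$$

The inequalities of Hölder and Markov give

$$\mathbb E[M(\xi)\mathbf 1_{\Gamma>\lambda}]\le(\sigma/\lambda)^{\alpha-1}=\varepsilon/L^4=D\rho.\tag{4}$$

Therefore

$$|\mathbb E(Y^\circ-V)\pi|\le C\Delta+\frac CD\big(\mathbb E[M(\xi)\mathbf 1_{\Gamma>\lambda}]+e^{-2L}\big)\le C\rho.$$

For a unit vector $e$ we use two choices of $\pi$:

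- $\pi=\langle U,e\rangle^2-\langle U'',e\rangle^2$, for which $\mathbb EV\pi=e^\top He$;
- $\pi=\langle U-v,e\rangle\exp(\langle v,U\rangle-\|v\|^2/2)$, for which $\mathbb EV\pi=\langle g(v),e\rangle$.

The truncation in $w_v$ is active with probability at most $e^{-L^2/2}$, and $|Y^\circ|\le\lambda$, so its effect is negligible. Hence $\hat H^\circ$ and each $\hat g^\circ(v)$ have bias at most $C\rho$.

**Gradient fluctuations.** Let $\epsilon_i$ be independent random signs. By symmetrisation,

$$\mathbb E\sup_v\|\hat g^\circ(v)-\mathbb E\hat g^\circ(v)\|^2\le\frac4{B^2}\,\mathbb E\sup_{v,e}\Big(\sum_i\epsilon_iY_i^\circ\langle w_v(U_i),e\rangle\Big)^2.$$

Given the $\xi_i$, the summands are independent, symmetric and bounded by $3c(\xi_i)(|\langle U_i,e\rangle|+1)$. So the sum is sub-Gaussian with variance proxy $C\sum_ic(\xi_i)^2$.

Take an $e^{-L}$-net of pairs $(v,e)$, of size $e^{CdL}$. The function $\langle w_v(U),e\rangle$ is $C(1+\|U\|)^2$-Lipschitz in $(v,e)$, so the discretisation error is negligible. By (2), the right-hand side is at most $CdLs^2/B+\omega\le C\rho^2/\tau$.

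**Hessian fluctuations.** Since $c(\xi)$ is independent of the Gaussian vectors,

$$\mathbb E\|(\hat H^\circ-\mathbb E\hat H^\circ)e\|^2\le Cds^2/B.$$

For the same reason, the $j$-th absolute moment of $Y^\circ(\langle U,e\rangle^2-\langle U'',e\rangle^2)$ is at most $C^jj!\,s^2\lambda^{j-2}$ for $j\ge2$. Bernstein's inequality and a $1/4$-net of the sphere give, with probability at least $1-e^{-L}$,

$$\|\hat H^\circ-\mathbb E\hat H^\circ\|\le C\big(s\sqrt{dL/B}+\lambda dL/B\big)\le C\rho/\tau.$$

The good event is that this bound holds and $Y_i=Y_i^\circ$ for all $i$. The replacement multiplies the errors of $\hat g^\circ,\hat H^\circ$ by the indicator of this event. This cannot increase their second moments, and by Cauchy–Schwarz it changes them negligibly in $L^1$. So (i) and (ii) hold, and it suffices to prove (iii) for $\hat H^\circ-\mathbb E\hat H^\circ$.

**Convex order.** In $\hat H^\circ u$, clip $\langle U_i,u\rangle$ and $\langle U_i'',u\rangle$ at level $L^2\sqrt d$. The change is negligible in $L^1$. The vector becomes

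$$\frac1B\sum_i(t_iU_i-t_i''U_i''),\qquad |t_i|,|t_i''|\le L^2\sqrt d\,c(\xi_i).$$

Centre it, separate the two sums by convexity, and symmetrise each. The expectation of $\psi$ is then at most the average of $\mathbb E\psi\big(\frac4B\sum_i\epsilon_it_iU_i\big)$ and the same expression with $t_i'',U_i''$.

With everything but the signs fixed, the expectation over the signs is convex and even in each $t_i$. It therefore does not decrease when $t_i$ is replaced by $L^2\sqrt d\,c(\xi_i)$. The new coefficients are independent of the $U_i$. Both expressions are thus at most

$$\mathbb E\psi(\vartheta Z),\qquad\vartheta^2=16L^4dB^{-2}\sum_ic(\xi_i)^2.$$

Since $\mathbb E\exp(c^2/\lambda^2)\le\exp(2s^2/\lambda^2)$, with probability at least $1-e^{-L}$ we have

$$\sum_ic(\xi_i)^2\le2Bs^2+L\lambda^2\le3Bs^2.$$

On this event $\vartheta^2\le\rho^2/\tau$ by (2). The map $t\mapsto\mathbb E\psi(tZ)$ is nondecreasing and $\sqrt d$-Lipschitz on $[0,\infty)$, and $\vartheta\le4L^2\sqrt d\lambda$ always. So the complementary event adds a negligible amount. □

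### A.4 One update of the smoothing

**Lemma A.2.** *Let $\hat H$ be the modified estimate of Lemma A.1. Let $\gamma\in[0,\bar\gamma]$ be fixed before the batch, with $\gamma\|H\|\le1/4$. Then $X=(1-\kappa)(I-\gamma\hat H)$ is positive definite. With $P=X^{-1}-I$, the following hold for all fixed $y,p\in\mathbb R^d$:*

(a) $\mathbb EF_{SX}(y)\le F_S(y)+\omega$.

(b) $\mathbb E\operatorname{tr}\big[(XS^\top SX)^L\big]\le\operatorname{tr}\big[(S^\top S)^L\big]$.

(c) $\|\mathbb EPp\|\le C(\gamma\|Hp\|+\kappa\|p\|)$ *and* $\mathbb E\|Pp\|^2\le C(\gamma^2\|Hp\|^2+\kappa\|p\|^2)$. *Consequently,*

$$\mathbb E\|X^{-1}p\|\le(1+C\kappa)\|p\|+C\gamma\|Hp\|.$$

(d) $\mathbb E[-\ln\det X]\ge\gamma\operatorname{tr}H$.

*Proof.* Lemma A.1(ii) and (3) give

$$\gamma\|N\|\le CL^{-8},\qquad\gamma\|\mathbb EN\|\le C\kappa/L,\qquad\gamma^2\|\mathbb EN^2\|\le C\kappa/L^9.\tag{5}$$

In particular $\gamma\|\hat H\|\le1/3$, so $X\succ0$.

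(a) The function $\varphi(u)=f(y+Su)$ is convex and 1-Lipschitz. Write

$$X=A-(1-\kappa)\gamma(N-\mathbb EN),\qquad A=\mathbb EX.$$

Since $H\succeq0$, (5) gives $\|A\|\le1-\kappa/2$. Let $U$ be independent of the batch, and apply Lemma A.1(iii) conditionally on $U$. The event $\|U\|>L\sqrt d$ adds a negligible amount, so

$$\mathbb E\varphi(XU)\le\mathbb E\varphi(AU+tZ)+\omega,\qquad t^2\le\bar\gamma^2\rho^2/\tau\le\kappa/2.$$

The centred Gaussian $AU+tZ$ has covariance at most $I$. By Jensen's inequality, $\mathbb E\varphi(AU+tZ)\le\mathbb E\varphi(U)$.

(b) The Lieb–Thirring inequality [16] states that $\operatorname{tr}[(X\Sigma X)^L]\le\operatorname{tr}[\Sigma^LX^{2L}]$ for $X,\Sigma\succeq0$. So it suffices to show $\|\mathbb EX^{2L}\|\le1$.

Expand $((I-\gamma H)-\gamma N)^{2L}$ and use $\|I-\gamma H\|\le1$. In a word with $j\ge2$ factors $\gamma N$, apply Cauchy–Schwarz to the first and last of them. The expectation of the word then has norm at most $\gamma^2\|\mathbb EN^2\|(CL^{-8})^{j-2}$. There are at most $(2L)^j$ such words. Hence

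$$\|\mathbb EX^{2L}\|\le(1-\kappa)^{2L}\big(1+2L\gamma\|\mathbb EN\|+CL^2\gamma^2\|\mathbb EN^2\|\big)\le(1-\kappa)^{2L}(1+C\kappa)\le1.$$

(c) Let $J=(I-\gamma\hat H)^{-1}$ and $J_0=(I-\gamma H)^{-1}$. Both have norm at most $3/2$, and

$$P=\tfrac\kappa{1-\kappa}J+\gamma JH+\gamma JN,\qquad J=J_0+\gamma J_0NJ.$$

The second moment bound follows from (5). For a unit vector $e$,

$$\mathbb E\langle e,\gamma JNp\rangle=\gamma\langle J_0e,(\mathbb EN)p\rangle+\gamma^2\,\mathbb E\langle NJ_0e,JNp\rangle\le C\kappa\|p\|,$$

which gives the bound on the mean. The last claim follows by expanding $\mathbb E\|p+Pp\|^2$ and taking the square root.

(d) Since $-\ln(1-t)\ge t$, we have $-\ln\det X\ge d\kappa+\gamma\operatorname{tr}H+\gamma\operatorname{tr}N$. Take expectations and use (5). □

## B CONVERGENCE ANALYSIS

### B.1 The accelerated method

**Algorithm 1.** Start from $y=z=0$, $S=I/D$ and $W=D^2$. While $W<\bar W$, repeat the following step, at most $K$ times.

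1. Put $x=(y+\tau z)/(1+\tau)$. Draw a batch at $(x,S)$, and call its gradient field $\hat g_1(\cdot)$.
2. Find $v$ with $v=-\operatorname{clip}(4\tau^2W\hat g_1(v),r)$. Put $\tilde y=x+Sv$.
3. Draw two independent batches at $(\tilde y,S)$. Keep the Hessian estimate $\hat H_2$ from the first. Keep $\hat g=\hat g(0)$ and $\hat H$ from the second.
4. Put

$$\theta_1=\min\Big\{1,\frac r{4\tau^2W\|\hat g_1(v)\|}\Big\},\qquad\theta_2=\min\Big\{1,\frac{L^5D}{8\tau W\|\hat H_2\|}\Big\},$$

$$\theta=\min\{\theta_1,\theta_2\},\qquad a=\theta\tau W,\qquad\gamma=\frac a{L^5D}.$$

5. Update

$$W^+=W+a,\qquad y^+=\frac{(1-\theta)y+\theta(1+\tau)\tilde y}{1+\theta\tau},$$

$$S^+=(1-\kappa)S(I-\gamma\hat H),\qquad z^+=\tilde y+S^+\big(S^{-1}(z-\tilde y)-a\hat g\big).$$

Stop early if $S^+$ is singular. **Output** the last $y$.

The vector $v$ exists by Brouwer's theorem, and finding it takes no oracle calls. We take the lexicographically smallest solution. One step uses two iterations and at most $6B$ calls.

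**Theorem B.1.** *If $\Delta\le\rho$, then with probability at least $0.9$ the output of Algorithm 1 satisfies $f(y)-f^*\le\varepsilon$ and $\|y\|\le3L^3$.*

*Proof.* Index the state after $k$ steps by $k$, and define

$$u_k=S_k^{-1}(x^*-z_k),\qquad b_k=S_k^{-1}(x^*-y_k),$$

$$\Phi_k=W_k\big(F_{S_k}(y_k)-f^*\big)+\tfrac12\|u_k\|^2.$$

By Lemma 2.5(1), both terms of $\Phi_k$ are nonnegative and $\Phi_0\le3D^2$. Let $\nu$ be the first $k$ at which one of the following holds:

$$k=K,\quad W_k\ge\bar W,\quad\|u_k\|>LD,\quad\|b_k\|>L^3D,\quad\|S_k\|>2/D.$$

Within a step $k<\nu$ we drop the index. We write $g=g(0)$ and $H$ for the exact quantities at $(\tilde y,S)$, and put

$$p=S^{-1}(x^*-\tilde y)=\frac{b+\tau u}{1+\tau}-v.\tag{6}$$

Then $\|p\|\le2L^3D$ and $\|x\|,\|\tilde y\|\le3L^3$, so Lemma A.1 applies to all three batches. We analyse the process that uses the modified estimates of that lemma. It agrees with the true process up to time $\nu$ with probability at least $1-6Ke^{-L}$.

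By Lemma A.1(ii) and (3), $\bar\gamma\|\hat H_2-H\|\le1/16$. Therefore

$$\gamma\|H\|\le\tfrac14\ \text{ always},\qquad\gamma\|H\|\ge\tfrac1{16}\ \text{ if }\theta=\theta_2<1.\tag{7}$$

The quantities $\gamma$, $p$ and $y^+$ do not depend on the third batch. So Lemma A.2 applies to that batch, conditionally on the past and on the first two batches. We write $\mathbb E_3$ for this conditional expectation. All sums below run over $k<\nu$.

**Step 1: the total smoothing error.** Fix a unit vector $e$. Lemma 2.5(2) gives $\|HS^{-1}e\|\le1$, so Lemma A.2(c) yields

$$\mathbb E_3\|(S^+)^{-1}e\|\le(1+C\kappa)\|S^{-1}e\|+C\bar\gamma.$$

Since $K\kappa\le1$, it follows that $\mathbb E\|S_\nu^{-1}e\|\le C(D+K\bar\gamma)\le\exp(L)$. The inequalities of Hadamard and Jensen then give $\mathbb E\ln\det S_\nu^{-1}\le dL$. As $\det S_0^{-1}\ge1$, Lemma A.2(d) implies

$$\mathbb E\sum\gamma\operatorname{tr}H\le dL.\tag{8}$$

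We claim that

$$\mathbb E\sum a\operatorname{tr}H\le D^2.\tag{9}$$

If $D=L^6d$, this is (8) multiplied by $L^5D$. If $D=L^6\sqrt d\Lambda$, it follows from $\operatorname{tr}H\le2\sqrt d/D$ and $\sum a\le2\bar W$.

**Step 2: the potential.** Write $F=F_S$. By convexity,

$$W^+(F(y^+)-f^*)-W(F(y)-f^*)\le\theta W\big(F(\tilde y)-F(y)\big)+a\big(F(\tilde y)-f^*\big).$$

Convexity also gives $F(\tilde y)-F(y)\le\langle g,b-p\rangle$. Lemma 2.5(3) with $t=L$ gives

$$F(\tilde y)-f^*\le-\langle g,p\rangle+2\operatorname{tr}H-\|Hp\|/L+\omega.$$

By (6), $b-(1+\tau)p=-\tau u+(1+\tau)v$. Using Lemma A.2(a) at $y^+$, we obtain

$$\begin{aligned}&\mathbb E_3\big[W^+(F_{S^+}(y^+)-f^*)\big]-W(F(y)-f^*)\\&\qquad\le-a\langle g,u\rangle+\theta(1+\tau)W\langle g,v\rangle+2a\operatorname{tr}H-\frac aL\|Hp\|+\omega.\end{aligned}\tag{10}$$

Let $\eta=\|\hat g_1(v)-g\|$. By the uniform bound in Lemma A.1(i), the mean of $\eta^2$ given the past is at most $C\rho^2/\tau$. We have

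$$v=-4\theta_1\tau^2W\hat g_1(v),\qquad 2\langle g,\hat g_1(v)\rangle=\|g\|^2+\|\hat g_1(v)\|^2-\eta^2.$$

Since $\theta\le\theta_1\le1$, it follows that

$$\theta(1+\tau)W\langle g,v\rangle\le-2a^2\|g\|^2-2a^2\|\hat g_1(v)\|^2+4(\tau\bar W)^2\eta^2.\tag{11}$$

The update of $z$ gives the identity $u^+=u+Pp+a\hat g$. By Lemmas A.1(i) and A.2(c),

$$\begin{aligned}\mathbb E_3\tfrac12\|u^+\|^2-\tfrac12\|u\|^2\le{}&a\langle g,u\rangle+2a^2\|g\|^2+C\gamma\|Hp\|(\|u\|+\|p\|)\\&+C\big(a\rho\|u\|+a^2\rho^2/\tau+\kappa\|p\|(\|u\|+\|p\|)\big).\end{aligned}\tag{12}$$

Here we used $\gamma\|Hp\|\le\|p\|$. The third term on the right is at most $Ca\|Hp\|/L^2\le a\|Hp\|/(2L)$. By (3), the second line of (12) and the mean of the last term of (11) are at most $C\tau D^2/L=CD^2/K$.

Now add (10)–(12). The terms $a\langle g,u\rangle$ and $2a^2\|g\|^2$ cancel. Summing over the steps and using (9), we get

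$$\mathbb E\Big[\Phi_\nu+\sum\frac{a\|Hp\|}{2L}+\sum2a^2\|\hat g_1(v)\|^2\Big]\le CD^2.\tag{13}$$

In particular, $\mathbb E\sum\gamma\|Hp\|\le D$.

**Step 3: damped steps are rare.** For $j=1,2$, let $n_j$ be the number of steps with $\theta=\theta_j<1$.

A step counted by $n_1$ has $a\|\hat g_1(v)\|=r/(4\tau)$. By (13) and the choice of $\tau$,

$$\tau\,\mathbb En_1\le CL^2D^2\tau^3\le C/L^4.$$

If $\Lambda\le d$, then $\bar\gamma\|H\|\le2\bar\gamma/D=2\tau\Lambda/L^4<1/16$, so $n_2=0$ by (7). If $\Lambda>d$, then $\tau\le1/(L^2d)$, while (7) and (8) give $\mathbb En_2\le16dL$. In both cases

$$\tau\,\mathbb E(n_1+n_2)\le C/L.\tag{14}$$

**Step 4: the points $y_k$ stay localised.** We have $b^+=X^{-1}m$, where

$$m=S^{-1}(x^*-y^+)=\frac{b+\theta\tau u-\theta(1+\tau)v}{1+\theta\tau}.$$

Thus $\|m\|\le\|b\|+\tau LD+r$. Also $m-p=\frac{1-\theta}{1+\theta\tau}(b-p)$, so (6) gives

$$\|m-p\|\le2\tau L^3D\,\mathbf 1_{\theta<1}+r.$$

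Apply Lemma A.2(c) to $m$, and use $\gamma\|Hm\|\le\gamma\|Hp\|+\|m-p\|$. This gives

$$\mathbb E_3\|b^+\|\le\|b\|+C\big(\tau LD+r+\kappa L^3D+\gamma\|Hp\|+\tau L^3D\,\mathbf 1_{\theta<1}\big).$$

We sum this using $\|b_0\|\le D$, $K\tau=L$, $Kr=1/\tau\le CL^2D$, (13) and (14). The result is

$$\mathbb E\|b_\nu\|\le CL^2D.\tag{15}$$

**Step 5: conclusion.** By (13), (15) and Markov's inequality, with probability at least $1-C/L$ we have $\Phi_\nu\le LD^2$ and $\|b_\nu\|\le L^3D$. The first bound implies $\|u_\nu\|\le LD$. Lemma A.2(b) gives $\mathbb P(\|S_\nu\|>2/D)\le d\,4^{-L}$.

Suppose that $\nu=K$ and $W_\nu<\bar W$. Each step with $\theta=1$ multiplies $W$ by $1+\tau$, so there are at most $2\ln(L\Lambda)/\tau\le K/2$ such steps. Then $n_1+n_2\ge K/2$, which by (14) has probability at most $C/L^2$.

So with probability at least $1-C/L\ge0.9$, the true process stops at time $\nu$ with $W_\nu\ge\bar W$ and $\|y_\nu\|\le3L^3$. On this event,

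$$f(y_\nu)-f^*\le F_{S_\nu}(y_\nu)-f^*\le LD^2/\bar W=\varepsilon.\qquad\square$$

### B.2 Proof of Theorem 3.1

**Complexity.** Algorithm 1 uses at most

$$2K=\tilde{\mathcal O}\big(\min\{d,\sqrt d\Lambda\}^{2/3}+\min\{\Lambda,d\}\big)=\tilde{\mathcal O}\big(\min\{d^{1/3}\Lambda^{2/3},\ d^{2/3}+\Lambda,\ d\}\big)$$

iterations and $6BK=\tilde{\mathcal O}(d(\sigma D)^2\Lambda^q)$ calls. Substituting $\sigma$ gives the two stated oracle complexities.

**Low accuracy.** The term $\Lambda^2$ is the smallest in $K_*$ only if $\Lambda\le d^{1/4}$. In that case we replace Algorithm 1 by projected stochastic gradient descent for $F_{I/D}$ on $Q$. It uses the estimate $D\hat g(0)$, with $\tau=\Lambda^{-2}$ in the definition of $B$.

By Lemma A.1(i), the modified estimate has bias at most $C\varepsilon/L^4$ and second moment at most $3$. The smoothing error is at most $\varepsilon/L^6$. After $n=\lceil L^2\Lambda^2\rceil$ steps of size $n^{-1/2}$, the average iterate therefore has expected error at most $C\varepsilon/L$. Markov's inequality gives the conclusion of Theorem B.1, with the same bounds on the number of calls.

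**Confidence.** Run $\lceil\ln(2/\beta)\rceil$ independent copies in parallel, and discard the outputs of norm above $3L^3$. With probability at least $1-\beta/2$, some remaining candidate is $\varepsilon$-optimal.

We compare the candidates in one more iteration, using the OPF values of $\lambda$, $s$ and $\Gamma$. Under TPF we treat $f_\delta(y,\xi)-f_\delta(0,\xi)$ as a one-point value with $G=0$ and noise $2\Delta$.

On the ball of radius $3L^3$, a value clipped at $\lambda$ has second moment at most $s^2$. By (4), the clipping bias $\mathbb E[f(y,\xi)-\operatorname{clip}(f(y,\xi),\lambda)]$ is $\varepsilon/L^4$-Lipschitz in $y$ on this ball, so it varies by at most $\varepsilon$.

Medians of $\mathcal O(\ln(2/\beta))$ block means, with blocks of size $\lceil10s^2/\varepsilon^2\rceil=\tilde{\mathcal O}((1+G)^2\Lambda^q)$, estimate all the clipped means within $\varepsilon$ with probability at least $1-\beta/2$. The candidate with the smallest estimate is then $5\varepsilon$-optimal.

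Finally, apply this procedure to the extension of Lemma 2.4 with accuracy $\varepsilon/5$, and project the result onto $Q$. The constant factors are absorbed in $C_\alpha$. □

### B.3 Proof of Theorem 3.3

We return to the original units. Strong convexity gives $\frac\mu2\|x-x^*\|^2\le f(x)-f^*$ on $Q$, and hence $f(0)-f^*\le2M^2/\mu$. Let $n=\lceil\log_2(2M^2/(\mu\varepsilon))\rceil$ and $\varepsilon_j=2^{n-j}\varepsilon$.

Restart $j=1,\dots,n$ begins at an $\varepsilon_{j-1}$-optimal point of $Q$, which lies within $R_j=2\sqrt{\varepsilon_j/\mu}$ of $x^*$. Apply Theorem 3.1 to $\bar f$ on the ball of radius $R_j$ around this point, with accuracy $\varepsilon_j$ and failure probability $\beta/n$. Then project onto $Q$.

On that ball the assumptions hold with constants $5M$ and $G+5MR_j$. The complexity bounds are largest, and the admissible noise is smallest, at $j=n$. Summing over the restarts costs a factor $n$. □

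## C MISSING PROOF FOR THE LOWER BOUND

*Proof of Proposition 3.4.* Take $M=R=1$ and $p=(10\sqrt2\,\varepsilon)^q\le1$. Draw $v$ uniformly from $\{\pm1\}^d$. Let $f(x,\xi)=\langle\xi,x\rangle$, where $\xi=p^{-1/\alpha}(v+Z)/\sqrt{2d}$ with probability $p$, and $\xi=0$ otherwise. Then $\mathbb E\|\xi\|^\alpha\le1$ and $f(x)=10\varepsilon\langle v,x\rangle/\sqrt d$.

For each pair of calls, reveal whether $\xi=0$. If it is not, also reveal the orthogonal projection $\Pi_t(v+Z)$ onto the span of the two query points. This can only help the method.

Flipping $v_i$ changes the law of this observation by relative entropy $2p\|\Pi_te_i\|^2$, and these amounts sum to at most $4p$ over $i$. After $T$ pairs, the chain rule, Pinsker's inequality and Jensen's inequality give

$$\frac1d\sum_i\mathbb E\big|\mathbb E[v_i\mid\text{data}]\big|\le\sqrt{2pT/d}.$$

For the output $\hat x\in Q$ put $\varrho=-\langle v,\hat x\rangle/\sqrt d\in[-1,1]$. Since $|\mathbb E[v_i\mid\text{data}]|\le1$, Cauchy–Schwarz gives $\mathbb E\varrho\le(2pT/d)^{1/4}$.

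Accuracy $\varepsilon$ means $\varrho\ge0.9$. Success with probability $2/3$ therefore forces $\mathbb E\varrho\ge0.6-1/3>1/4$. Hence $T\ge d/(512p)\ge\frac d{512}(\Lambda/15)^q$. □
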